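# Model-Free Combination of Controllers for Enforceable STL Robustness Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns signal temporal logic tasks that have been reduced, by means of prescribed curves, to keeping a Boolean combination of robustness margins nonnegative. The plant is an unknown nonlinear system with bounded Lipschitz dynamics and compact input and disturbance sets. The margins are smooth and uniformly transversal. A single switching controller is constructed that measures only the margins. It is proved to meet the specification from every strictly feasible state whenever sample-and-hold controllers that know the plant can do so. No relative degree, control direction or reserve of control authority is required. For control-affine plants with additive noise, it therefore matches every weighting of a given family of elementary controllers, including weightings that know the noise in advance. With $N$ controllers and a fixed sampling period $h$, the violation over a fixed horizon is $O(Nh)$, and this order is optimal among deterministic model-free controllers. If the state is measured, the same bound holds for every closed enforceable set.

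## I. INTRODUCTION

This work asks how much a controller must know about a system in order to guarantee a signal temporal logic (STL) task. STL describes timed requirements on continuous signals [2], and its robustness metrics measure how well they are met [3]. A common design method replaces the temporal operators by curves above which the robustness of non-temporal subformulas must stay. These bounds are then enforced by prescribed performance control [4] or by barrier functions [5].

Varnai and Dimarogonas [1] gave inexpensive gradient-based controllers for one such bound, and averaged them to handle a conjunction. Their weights depend only on the current margins, which suits their aim of guiding exploration under unknown dynamics. However, averaging loses the guarantees. Their basic design also excludes states where the input has no first-order effect on the robustness, and such states arise already for a unicycle. This raises the question of whether some rule that sees only the margins can combine the controllers successfully *whenever they can be combined at all*.

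Existing methods ask for more than solvability. Barrier methods for Boolean constraints use a model [5], [6]. Funnel controllers do not, but they rely on a relative degree or a similar condition on the input gain [7], [8], [9]. Under input constraints, they need a sufficient feasibility bound or must widen the funnel [10]. Other approaches estimate a control-affine model, or an inclusion containing it, while the system runs [11], [12]. The closest of these is the myopic control of [11], which uses short test inputs and the full state to move in a nearly optimal direction. Searching through candidate controllers is classical in adaptive stabilization [13]. To our knowledge, none of these gives a guarantee under only the condition that is necessary for a known plant.

We prove three results for plants with bounded Lipschitz dynamics and compact input and disturbance sets.

1. For any Boolean combination of smooth, uniformly transversal margins, one controller meets the specification exactly on every plant for which it can be met from all strictly feasible states (Theorem 3). The comparison is with model-based sample-and-hold controllers. For additive disturbances, it is with arbitrary input signals chosen with knowledge of the disturbance. This answers the question above (Corollary 3.1).
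2. With $N$ inputs and sampling period $h$, the violation on a fixed horizon is $O(Nh)$ under the same condition. If the state is measured, the constraint may be any closed enforceable set (Theorem 1).
3. No deterministic model-free controller improves on the order $Nh$ (Theorem 2).

The controller does not try to separate the effect of an input from that of the disturbance. It stores the displacement last observed under each input, and replays the stored displacements, in proportions of its choice, on a virtual point that follows the plant. That point knows its available velocities exactly, because they have already occurred.

Several ingredients are borrowed. The solvability condition and the use of a virtual *guide* come from differential games [14], [15], and Lemmas 1 and 2 are versions of standard facts from that theory and from proximal analysis [16]. Guides have been combined with test inputs for known dynamics [17]. Buffering observations by action appears in learning with delays [18], and favoring actions whose data are old appears in drifting bandit problems [19]. What is new here is a guide driven entirely by replayed measurements, together with the estimate that makes its error first order in $h$.

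Section II states the setting. Section III presents the controller and its sampled-data guarantee, and Section IV makes that guarantee exact. Section V treats elementary controllers and nonholonomic systems. Section VI concludes.

## II. PRELIMINARIES

Norms are Euclidean, $\operatorname{co}$ denotes the convex hull, $\Delta_N$ is the probability simplex in $\mathbb R^N$, and $\mathbf 1$ is the vector of ones.

### A. Signal temporal logic (STL)

STL formulas are formed from predicates by Boolean connectives and timed operators. Spatial robustness evaluates a formula through minima and maxima of the predicate functions, and a positive value implies satisfaction [3].

As in [1], we take the temporal part of the task to be encoded by curves $\gamma_i(t)$. Write $z=(x,t)\in Z:=\mathbb R^n\times[0,\infty)$. The *margins* of the non-temporal subformulas $\psi_1,\dots,\psi_M$ are

$$e_i(z)=\rho^{\psi_i}(x)-\gamma_i(t).$$

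Let $R:\mathbb R^M\to\mathbb R$ be any expression formed from the coordinates by $\min$ and $\max$. The specification is

$$\rho(z(t)):=R(e(z(t)))\ge0\quad\text{for all }t\ge t_0, \tag{1}$$

where $t_0$ is the initial time. The conjunctions of [1] correspond to $R(y)=\min_i y_i$. A state is *strictly feasible* if $\rho>0$.

The function $R$ is 1-Lipschitz, and for every nondecreasing $\chi:\mathbb R\to\mathbb R$,

$$R(\chi(y_1),\dots,\chi(y_M))=\chi(R(y)). \tag{2}$$

In particular, $R(y+c\mathbf 1)=R(y)+c$.

### B. System description

The plant is

$$\dot z=F(z,u,w),\qquad u\in U,\quad w\in W, \tag{3}$$

where the last component of $F$ equals 1. The sets $U$ and $W$ are compact metric spaces. A finite $U$, such as a list of controllers, carries the discrete metric. Disturbances are arbitrary measurable signals. We call the plant *separated* if $F=F_1(z,u)+F_2(z,w)$, as is the case for additive noise.

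**Assumption 1 (Dynamics).** The map $F$ is continuous and bounded, and it is Lipschitz in $(z,u)$ uniformly in $w$.

**Assumption 2 (Transversal margins).** The Jacobian $De$ is bounded and Lipschitz. There is $\sigma>0$ such that, at every $z$ with $|\rho(z)|\le\sigma$, the matrix

$$\frac{\partial e_I}{\partial x}(z),\qquad I=\{i:|e_i(z)|\le\sigma\},$$

has a right inverse of norm at most $1/\sigma$.

Assumption 2 says that nearly active predicates have uniformly independent gradients. It does not involve the dynamics, so the input may have no effect on a margin at some states.

Assumption 1 is in force throughout. The controller measures $y=e(z)$ in one of two settings.

- **Setting (M).** The maps $e$ and $R$ are as above, Assumption 2 holds, and $K=\{z\in Z:\rho(z)\ge0\}$ is nonempty. The controller knows only $U$ and $R$.
- **Setting (S).** The set $K\subset Z$ is any nonempty closed set, $e(z)=z$, and $R=-d$. The controller knows only $U$ and $K$.

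Here $d$ is the distance to $K$ in $\mathbb R^{n+1}$. In both settings, $\rho=R\circ e$ and $R$ is 1-Lipschitz.

Let $V\ge1$ bound $|F|$ and $|De\,F|$. Let $L$ bound $\|De\|$ and the Lipschitz constants of $F$, $De$ and $De\,F$. A *plant constant* is a number depending only on $V$, $L$ and, in setting (M), on $\sigma$ and $M$. The controller is not given $V$, $L$ or $\sigma$.

### C. Enforceable specifications

A unit vector $\zeta$ is a *normal* to $K$ at $a\in K$ if, for some $s>0$, the point $a$ is a nearest point of $K$ to $a+s\zeta$. Equivalently,

$$\langle\zeta,a'-a\rangle\le |a'-a|^2/(2s)\quad\text{for all }a'\in K. \tag{4}$$

**Definition 1 (Enforceability).** The set $K$ is *enforceable* if, for every $a\in K$ and every normal $\zeta$ at $a$,

$$\min_{u\in U}\max_{w\in W}\langle\zeta,F(a,u,w)\rangle\le0. \tag{5}$$

Equality is allowed in (5), so the plant need not have any authority to spare for experiments.

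A *sample-and-hold controller* is a causal rule that produces a piecewise constant input, with finitely many switchings on bounded intervals. Each value is chosen from the past of the state. The rule may depend on the plant, and its switchings may be event-triggered. The next lemma shows that such controllers cannot succeed without (5).

**Lemma 1.** Suppose that $K$ is not enforceable. Then there are $a\in K$ and $\tau>0$ such that, for every initial state $z_0\in Z$ with $|z_0-a|\le\tau^2$:

1. against each sample-and-hold controller, some disturbance gives $d(z(t_0+\tau))>\tau^2$;
2. if the plant is separated, one constant disturbance does this against every measurable input.

*Proof.* Choose $a,\zeta$ for which the left side of (5) equals $\mu>0$. Whenever a value $u$ is held, apply a maximizing $w$. For a separated plant, the same $w$ serves for every $u$. In either case $\langle\zeta,F(a,u(t),w(t))\rangle\ge\mu$ for almost all $t$.

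On $[t_0,t_0+\tau]$ we have $|z(t)-a|\le\tau^2+V\tau$. Hence

$$\langle\zeta,z(t_0+\tau)-a\rangle\ge\mu\tau-\tau^2-L\tau(\tau^2+V\tau).$$

A point $a'\in K$ within $\tau^2$ of $z(t_0+\tau)$ would thus satisfy $\langle\zeta,a'-a\rangle\ge\mu\tau-O(\tau^2)$ and $|a'-a|=O(\tau)$, uniformly in $z_0$ and the input. For small $\tau$ this contradicts (4). ∎

Call $u_1,\dots,u_N\in U$ a *$\delta$-net* if every point of $U$ is within $\delta$ of one of them.

**Lemma 2.** Let $K$ be enforceable and let $u_1,\dots,u_N$ be a $\delta$-net. Let $z\in Z$ and $p\in\mathbb R^{n+1}$, and choose any $f_j\in\operatorname{co}F(z,u_j,W)$. Then some $f\in P:=\operatorname{co}\{f_1,\dots,f_N\}$ satisfies

$$\liminf_{\tau\downarrow0}\frac{d(p+\tau f)-d(p)}{\tau}\le L\big(d(p)+|p-z|+\delta\big).$$

*Proof.* First let $p\notin K$. Take a nearest point $a\in K$ and the normal $\zeta=(p-a)/|p-a|$. Choose $u_j$ within $\delta$ of a minimizer in (5). Then $\langle\zeta,F(z,u_j,w)\rangle\le L(|z-a|+\delta)$ for all $w$, and the same bound holds for $\langle\zeta,f_j\rangle$. Consequently,

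$$d(p+\tau f_j)\le|p+\tau f_j-a|\le d(p)+\tau L\big(d(p)+|p-z|+\delta\big)+o(\tau). \tag{6}$$

Now let $p\in K$, and put $m(\tau)=\min_{f\in P}d(p+\tau f)$. This function is Lipschitz and $m(0)=0$. If $m(\tau)>0$, apply (6) at a minimizing point $p'=p+\tau f$. We have $d(p')\le V\tau$ and $|p'-z|\le|p-z|+V\tau$. Also $p'+sf_j\in p+(\tau+s)P$ for $s\ge0$, by convexity. The upper right derivative of $m$ at $\tau$ is therefore at most $L(|p-z|+\delta+2V\tau)$.

Integrating from the last zero of $m$ gives

$$m(\tau)\le L\tau\big(|p-z|+\delta+V\tau\big).$$

Any limit point, as $\tau\downarrow0$, of the minimizing vectors $f$ has the required property. ∎

## III. REPLAY-BASED STL CONTROL FRAMEWORK

Lemma 2 allows the disturbance to act differently under each input. However it acts, some mixture of the resulting velocities is nearly safe. A controller cannot apply this mixture to the plant, since it learns a velocity only after the motion has happened. It can, however, apply the mixture to a point that lags behind the plant.

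### A. General control law design

Fix $\delta\in(0,1]$ and a $\delta$-net $u_1,\dots,u_N$, and put $h=\delta/N$. If $U$ is finite, we always take all of $U$.

For each input $u_j$, the controller keeps a *record* consisting of a velocity $v_j$, a remaining duration $b_j\ge0$, and a time stamp $t_j$. It also keeps a point $q$ in the measurement space, called the *guide*. Initially all $b_j$ and $v_j$ are zero, and $q$ is the first sample of $y$. Define

$$B=\prod_{j=1}^N[0,b_j],\qquad B^+=\{\beta\in B:\beta_j=b_j\text{ for some }j\},\qquad q_\beta=q+\sum_j\beta_jv_j.$$

**Definition 2 (Replay controller).** At each decision time $t$, perform the following two steps.

1. *Replay.* If all $b_j>0$, choose $\beta\in B^+$ to maximize
$$\frac{R(q_\beta)-R(q)}{\sum_j c_j\beta_j},\qquad c_j=(t-t_j)+|R(q)|+\delta. \tag{7}$$
Replace $q$ by $q_\beta$ and $b$ by $b-\beta$.
2. *Trial.* Choose $j$ with $b_j=0$ and apply $u_j$ for a time $\tau\in(0,h]$. Set $b_j=\tau$ and $t_j=t$, and let $v_j$ be the measured change of $y$ divided by $\tau$. The next decision time is $t+\tau$.

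The maximum exists because $B^+$ is compact and the denominator is positive on it. A replay exhausts at least one record, so a trial is always possible. Ties are broken by any fixed rule.

We use two modes of operation.

- In the *periodic mode*, every trial lasts $h$, and each sample may have an error of norm at most $h\delta$.
- In the *triggered mode*, measurements are exact. A trial ends when time $h$ has passed or $y$ has moved a distance $h$, whichever comes first.

At each decision time, $q+\sum_jb_jv_j$ equals the current sample, since both steps preserve this identity. Moreover $\sum_jb_j\le\delta$ and $|v_j|\le V+2\delta\le3V$. Thus, at decision times and for all $\beta\in B$,

$$|q_\beta-q|\le3V\delta,\qquad |q_\beta-e(z(t))|\le4V\delta. \tag{8}$$

During a trial, $q$ is constant and at most $N-1$ records are nonempty. In the triggered mode each record satisfies $b_j|v_j|\le h$. It follows that, at all times,

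$$|q-e(z(t))|\le\begin{cases}4V\delta&\text{in the periodic mode},\\ \delta&\text{in the triggered mode}.\end{cases} \tag{9}$$

The plant therefore stays near the guide, whatever the disturbance does.

### B. Robustness of the guide

We first transfer Lemma 2 to the measurement space. Write

$$D^+R(q;v)=\limsup_{\tau\downarrow0}\frac{R(q+\tau v)-R(q)}{\tau}.$$

This quantity is 1-Lipschitz in $v$.

**Lemma 3.** Let $K$ be enforceable. There is a plant constant $\Lambda$ such that, for every $\delta$-net, every $z\in Z$, every $q$, and all $f_j\in\operatorname{co}F(z,u_j,W)$, some $\alpha\in\Delta_N$ satisfies

$$D^+R\Big(q;\sum_j\alpha_jDe(z)f_j\Big)\ge-\Lambda\big(|R(q)|+|q-e(z)|+\delta\big). \tag{10}$$

*Proof.* In setting (S), this is Lemma 2 with $p=q$.

In setting (M), put $\varepsilon=|R(q)|+|q-e(z)|$. The left side of (10) is always at least $-V$. By enlarging $\Lambda$, we may therefore assume that $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le\sigma$ is a small positive plant constant. Set $q^*=q-R(q)\mathbf 1$. Then

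$$R(q^*)=0,\qquad |q^*-e(z)|\le\sqrt M\,\varepsilon,\qquad|\rho(z)|\le\varepsilon.$$

*Step 1: a nearby state with matching signs.* Write $z=(x,t)$. Let $I$ and a right inverse $S$ be given by Assumption 2 at $z$. The map

$$\xi\mapsto\xi+q_I^*-e_I(x+S\xi,t)$$

moves the origin by at most $\sqrt M\varepsilon$, and its derivative has norm at most $L|\xi|/\sigma^2$. For small $\varepsilon_0$, it is a contraction of the closed ball of radius $2\sqrt M\varepsilon$ into itself. Its fixed point gives $z^*\in Z$ with

$$e_I(z^*)=q_I^*,\qquad |z^*-z|\le2\sqrt M\,\varepsilon/\sigma. \tag{11}$$

For $i\notin I$ we have $|e_i(z)|>\sigma$. If $\varepsilon_0$ is small, both $e_i(z^*)$ and $q_i^*$ then have the strict sign of $e_i(z)$. Hence $e(z^*)$ and $q^*$ have the same zero, positive and negative coordinates.

*Step 2: the formula is locally the same.* Choose $c>0$ such that all nonzero coordinates of these two vectors exceed $2c$ in absolute value. For $|\xi|<c$, clipping each coordinate to $[-c,c]$ makes $e(z^*)+\xi$ and $q^*+\xi$ equal. Since $|R(q^*+\xi)|<c$, property (2) yields

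$$R(e(z^*)+\xi)=R(q^*+\xi)=R(q+\xi)-R(q). \tag{12}$$

In particular, $z^*\in K$.

*Step 3: a safe mixture.* Apply Lemma 2 with $p=z^*$, and write the resulting vector as $f=\sum_j\alpha_jf_j$. Its time component is 1, so $z^*+\tau f\in Z$ for $\tau\ge0$. The function $\rho$ is $L$-Lipschitz and nonnegative on $K$, so $\rho\ge-Ld$ on $Z$. Together with (12), this gives

$$D^+R(q;De(z^*)f)=\limsup_{\tau\downarrow0}\frac{\rho(z^*+\tau f)}{\tau}\ge-L^2\big(|z^*-z|+\delta\big).$$

Replacing $De(z^*)$ by $De(z)$ costs at most $LV|z^*-z|$. Now (10) follows from (11). ∎

The next lemma bounds the loss in one replay, even when some records are very old.

**Lemma 4.** Let $K$ be enforceable and put $C_0=8V\Lambda+LV+3$. In either mode, the maximum of (7) is at least $-C_0$ at every replay.

*Proof.* Let $z=z(t)$ be the current state. Let $f_j$ be the mean of $F(z,u_j,w(s))$ over the times $s$ of the latest trial of $u_j$. Then $f_j\in\operatorname{co}F(z,u_j,W)$. Since $|z(s)-z|\le V(t-t_j)$ during that trial,

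$$|v_j-De(z)f_j|\le LV(t-t_j)+2\delta, \tag{13}$$

where the last term accounts for measurement errors.

Let $\beta$ maximize the continuous function

$$\Psi(\beta)=R(q_\beta)+C_0\sum_jc_j\beta_j$$

over the whole box $B$. Suppose that $\beta\notin B^+$. Then $\beta+\tau\alpha\in B$ for every $\alpha\in\Delta_N$ and all small $\tau>0$. Choose $\alpha$ by Lemma 3, applied at $z$ and $q_\beta$. By (8),

$$|R(q_\beta)|+|q_\beta-e(z)|+\delta\le|R(q)|+8V\delta.$$

Using (13), the upper right derivative of $\Psi$ in the direction $\alpha$ is at least

$$\sum_j\alpha_j\Big[C_0c_j-\Lambda\big(|R(q)|+8V\delta\big)-LV(t-t_j)-2\delta\Big]>0.$$

This contradicts maximality, so $\beta\in B^+$. The inequality $\Psi(\beta)\ge\Psi(0)$ says that the quotient (7) is at least $-C_0$ at this $\beta$. ∎

Number the replays $k=1,2,\dots$. Let $r_k$ be the value of $R(q)$ after replay $k$, and let $r_0$ be its initial value. Using the quantities at replay $k$, define

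$$\tau_k=\sum_j\beta_j,\qquad A_k=\sum_j\beta_j(t-t_j).$$

Lemma 4 then reads

$$r_k\ge r_{k-1}-C_0\big[\tau_k(|r_{k-1}|+\delta)+A_k\big]. \tag{14}$$

The ages $t-t_j$ need not be small. Their total contribution is small nevertheless, because an input whose record becomes old is rarely used.

**Lemma 5.** Summing over the replays made within time $T$ of the start of the controller,

$$\sum_k\tau_k\le T,\qquad \sum_kA_k\le NhT=\delta T.$$

*Proof.* Only recorded time can be replayed, and the trials are disjoint. This gives the first inequality.

For the second, fix $j$. Let $s_1<\dots<s_l$ be the starting times of its trials in the interval, and let $s_{l+1}$ be the end of the interval. The record created by trial $i$ is replayed for a total duration of at most $h$. All its replays under consideration occur by time $s_{i+1}$, since a new trial of $u_j$ starts only after the old record is exhausted. This record therefore contributes at most $h(s_{i+1}-s_i)$. The sum over $i$ telescopes to at most $hT$. Summing over $j$ completes the proof. ∎

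**Theorem 1 (Sampled-data guarantee).** In setting (M) or (S), let $K$ be enforceable. There is a plant constant $C$ such that, for every $\delta=Nh\le1$, the periodic replay controller guarantees

$$\rho(z(t))\ge-C\exp\big(C(t-t_0)\big)\,Nh\qquad(t\ge t_0).$$

This holds for every initial state in $K$, every measurable disturbance, and all measurement errors of norm at most $Nh^2$.

*Proof.* Write $r^-=\max(-r,0)$ and $T=t-t_0$. Initially, $r_0^-\le h\delta\le\delta$.

If $r_{k-1}>3V\delta$, then $r_k>0$ by (8). Otherwise $|r_{k-1}|\le r_{k-1}^-+3V\delta$, and (14) applies. In both cases,

$$r_k^-\le(1+C_0\tau_k)\,r_{k-1}^-+C_0(4V\delta\tau_k+A_k).$$

Iterating and using Lemma 5, we obtain

$$r_k^-\le\exp(C_0T)(1+5VC_0T)\,\delta$$

for all guide values up to time $t$. By (9), $\rho(z(t))$ differs from the current guide value by at most $4V\delta$. ∎

By Lemma 1, enforceability cannot be weakened in Theorem 1. The order of the error cannot be improved either, even if the controller may mix the inputs.

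**Theorem 2 (Lower bound).** For $N\ge2$, consider the $N$ scalar plants

$$\dot x=\alpha_i-1+w,\qquad \alpha\in\Delta_N,\quad w\in[0,1],\qquad i=1,\dots,N,$$

with $\rho=x$. When $U$ is the set of vertices of $\Delta_N$, each plant satisfies the hypotheses of Theorem 1 with constants independent of $N$.

Consider any deterministic sample-and-hold controller with values in $\Delta_N$ that does not depend on $i$ and holds each value for at least time $h$. For some $i$ and some disturbance,

$$x\big((N-1)h\big)=x(0)-\tfrac12(N-1)h.$$

*Proof.* The regularity assumptions are immediate. For plant $i$, the $i$th vertex gives $\dot x\ge0$, so $K$ is enforceable by Lemma 1.

Feed the controller the signal $x(t)=x(0)-t/2$. It uses at most $N-1$ values on $[0,(N-1)h)$, and each has at most one coordinate greater than $1/2$. Hence some index $i$ satisfies $\alpha_i(t)\le1/2$ throughout this interval. For that plant, the admissible disturbance $w(t)=1/2-\alpha_i(t)$ produces exactly the signal that was fed. ∎

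## IV. EXTENSION TO EXACT TASK SATISFACTION

Theorem 2 shows that a fixed sampling period cannot protect arbitrarily small margins. It leaves open the following problem, which we consider in setting (M).

**Problem 1.** Find one controller, depending only on $U$ and $R$, that satisfies (1) from every strictly feasible state for every plant on which this is possible.

### A. Controller design

Choose any $\Gamma\in(0,1]$. In the manner of [1], the controller intervenes only near the boundary. Elsewhere an arbitrary measurable *nominal input* is applied, which could be the exploratory action of a learning algorithm.

**Definition 3 (Staged controller).** Starting from a strictly feasible state, repeat the following.

1. If $\rho>\Gamma$, apply the nominal input until $\rho=\Gamma$.
2. Begin a *stage* whose *level* $s$ is the current value of $\rho$. Start the triggered replay controller afresh with $\delta=s/4$. End the stage when $\rho$ reaches $s/2$ or $2s$.

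We can now state the main result.

**Theorem 3 (Exact satisfaction).** Under Assumptions 1 and 2, the following are equivalent.

- **(a)** The set $K$ is enforceable.
- **(b)** From each strictly feasible state, some sample-and-hold controller, which may know the plant and its state, satisfies (1) against all disturbances.
- **(c)** From each strictly feasible state, the staged controller is defined for all time and keeps $\rho>0$, for all disturbances and all nominal inputs.

For a separated plant, they are also equivalent to:

- **(d)** For each strictly feasible state and each constant disturbance, some measurable input satisfies (1).

When these conditions hold, the staged controller makes finitely many decisions on bounded time intervals, and

$$\rho(z(t))\ge\tfrac12\min\{\rho(z(t_0)),\Gamma\}\;2^{-12C_0(t-t_0)}. \tag{15}$$

*Proof.* Assume (a), and consider a stage of level $s$. During it, $s/2\le\rho\le2s$. By (9), $|R(q)-\rho|\le s/4$, so $|R(q)|\le9s/4$. Also $r_0=s$. Summing (14) and applying Lemma 5 shows that, a time $T$ into the stage,

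$$R(q)\ge s-C_0\big(\tfrac94s+2\delta\big)T\ge s-3C_0sT.$$

Hence

$$\rho\ge\tfrac34s-3C_0sT.$$

A stage that ends at $s/2$ therefore lasts at least $1/(12C_0)$. This duration depends neither on $s$ nor on the size of the net.

At most $12C_0(t-t_0)$ stages can end in this way by time $t$. After a stage that ends at $2s$, the next level is $\min\{2s,\Gamma\}\ge s$. Every level up to time $t$ is consequently at least

$$\min\{\rho(z(t_0)),\Gamma\}\,2^{-12C_0(t-t_0)}.$$

This proves (15) for as long as the controller is defined.

Since $|\dot y|\le V$, a completed stage of level $s$ lasts at least $s/(2V)$. The lower bound on the levels thus allows only finitely many stages in bounded time. Within a stage, every trial except the last takes at least $h/V$. Decision times therefore cannot accumulate, and the state cannot escape because $F$ is bounded. This proves (c).

Taking a constant nominal input shows that (c) implies (b) and (d).

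Finally, every $a\in K$ is a limit of strictly feasible states. Indeed, if $\rho(a)=0$, move its $x$-component slightly in the direction $S\mathbf 1$, where $S$ is the right inverse from Assumption 2. Every nonnegative margin becomes positive, and hence so does $\rho$. If (a) fails, Lemma 1 therefore applies at a strictly feasible initial state. It contradicts (b), and for a separated plant it contradicts (d). ∎

*Remark 1.* For finite $U$, every trial except the last of a stage takes at least $s/(4NV)$. Holding times of order $s/N$ cannot be avoided: by Theorem 2, protecting an initial margin $s$ on all $N$ plants requires a holding time of at most $2s/(N-1)$. Exponential decay in (15) is also unavoidable in general. It occurs for $\rho=x$ and any plant with $\dot x=-x$ near zero.

*Remark 2.* Solvability from the given initial state alone is not enough for a model-free controller. Consider the two plants

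$$\dot x=2\max\{1-t,0\}\,u\pm\varphi(t),\qquad |u|\le1,\quad x(0)=0,$$

where $\varphi\ge0$ is smooth, supported in $[1,2]$, and has integral $3/2$. Each can be kept in $|x|\le1$. One requires $x(1)\le-1/2$ and the other requires $x(1)\ge1/2$, yet they are identical until time 1. Theorem 3 removes the need for a model in enforcing the curves $\gamma_i$, but not the need to choose those curves well.

## V. COMBINING CONTROLLERS

### A. Combining elementary controllers

Consider the system

$$\dot x=f(x)+g(x)u+g_w(x)w,\qquad u=\sum_{j=1}^N\alpha_j\,u_{(j)}(x,t),\quad\alpha\in\Delta_N, \tag{16}$$

with $w$ in a compact set. Assume that $g_w$ and the fields $f+gu_{(j)}$ are bounded and Lipschitz. The weighted averages of [1] have this form with $g_w$ equal to the identity. The elementary controllers $u_{(j)}$ need not be gradient-based or associated with particular margins.

**Corollary 3.1.** Let Assumption 2 hold. Suppose that, for each strictly feasible state and each constant disturbance, some measurable weight signal $\alpha(t)$ satisfies (1). Then the staged controller, switching among $u_{(1)},\dots,u_{(N)}$, keeps $\rho>0$ from every strictly feasible state and against every measurable disturbance. The converse also holds.

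*Proof.* Regard $\alpha$ as the input. The plant is separated, so Theorem 3 gives (5) with $U=\Delta_N$. The function of $\alpha$ minimized in (5) is affine, so its minimum is attained at a vertex. Thus $K$ is enforceable with $U=\{1,\dots,N\}$, and Theorem 3 applies again. For the converse, a switching signal is itself a weight signal. ∎

The $u_{(j)}$ may be the constant vertices of an input polytope. In that case no model or gradient is used anywhere, and the controller matches all inputs in the same polytope.

*Example 1.* Let $\dot x=u+w$ in $\mathbb R^2$, with $w_1,w_2\le0$ and $w_1+w_2\ge-1$. The task is to keep $x_1\ge0$ and $x_2\ge0$. Let $u_{(j)}$ be $\kappa(x_j)$ times the $j$th unit vector, where $\kappa\ge0$ is bounded and Lipschitz, $\kappa(0)=1$, and $\kappa=0$ on $[1,\infty)$. Each controller enforces its own constraint.

On the unit square, the weights suggested in [1] are proportional to $1-x_j$. At $x=(0,1/2)$ and $w=(-1,0)$ they give $\dot x_1=-1/3$, so the conjunction fails. Any weighting that is continuous at the origin also fails, since both weights would have to equal 1 there.

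Nevertheless, (5) holds. Every normal has nonpositive components, and it suffices to choose the index $j\in\{1,2\}$ with the largest $|\zeta_j|$. The staged controller therefore guarantees the task, although the disturbance is as strong as the input.

### B. Practical considerations

For a conjunction, $R$ is a minimum of linear functions. Maximizing (7) on each of the $N$ faces of $B^+$ is then a linear-fractional program, which reduces to a linear program. For a formula in disjunctive normal form, this is done once per clause and face. These programs do not grow with the state dimension. In setting (S), the maximization can be nonconvex.

If the measurement error is at most $\varepsilon\in(0,1/N]$ and $U$ is finite, Theorem 1 can be used with $h=\sqrt{\varepsilon/N}$. The violation over a fixed horizon is then $O(\sqrt{N\varepsilon})$. We do not claim that this dependence on $\varepsilon$ is optimal. Theorem 3 requires exact measurements and switches faster as the margin shrinks.

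The factor $N$ shows the value of a short list of good elementary controllers. A box of $m$ inputs has $2^m$ vertices, whereas one gradient-based controller per margin gives $N=M$, provided that the task remains enforceable with those controllers.

### C. Case study: nonholonomic systems

Consider first

$$\dot x=g(x)(u+w), \tag{17}$$

where $g$ is unknown, bounded and Lipschitz. The input lies in a polytope $P$ with $N$ vertices, and $w$ lies in a compact set $W$. The controller switches among the vertices.

**Corollary 3.2.** The following hold for (17).

1. If $-W\subset P$ and the margins are time-invariant and satisfy Assumption 2, the staged controller keeps $\rho>0$ from every strictly feasible state.
2. Let $\phi$ be any bounded-horizon STL formula with Lipschitz predicate functions. Let $x_r$ solve $\dot x_r=g(x_r)u_r(t)$ for $t\ge0$, where $u_r$ is measurable and $u_r(t)-W\subset P$. Suppose that the state is measured, $x(0)=x_r(0)$, and $Nh\le1$. Given only $x_r$ and $P$, the periodic replay controller achieves
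$$\rho^\phi(x,0)\ge\rho^\phi(x_r,0)-C'Nh,$$
where $C'$ depends only on the plant constants and on $\phi$.

*Proof.* For the first claim, the input $u=-w$ keeps $x$ constant, so Corollary 3.1 applies.

For the second, use setting (S) with $K$ equal to the graph of $x_r$. From any point of $K$ and for any constant $w$, the input $u_r-w$ keeps the state in $K$. By Lemma 1, $K$ is enforceable with inputs in $P$, and hence with its vertices. Theorem 1 bounds $d(z(t))$ over the horizon of $\phi$, and $|x(t)-x_r(t)|\le(1+V)\,d(z(t))$. Spatial robustness is Lipschitz in the uniform norm, since it is formed from the predicate functions by negation, minima and maxima. ∎

For a unicycle with position predicates, the first claim includes boundary states where the heading is tangent to an obstacle. There every input gives a zero derivative of that margin, regardless of actuator strength. Such states violate Assumption 2 of [1] and every strict barrier inequality. They are covered here because equality is allowed in (5).

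*Example 2 (Unicycle with sideways noise).* Take the input limits $|v|\le1$ and $|\omega|\le5$ used in [1], with bounded additive noise in all three state equations. Evaluate the predicates at the usual look-ahead point $p$, placed a distance $0.2$ ahead of the vehicle. If $n$ is the heading vector, then

$$\dot p=v\,n+0.2\,\omega\,n^\perp+\tilde w.$$

The controlled part of this velocity covers the unit disc.

Suppose that $|\tilde w|\le\bar w<1$ and that the margins satisfy Assumption 2. Suppose also that a point moving freely at speed at most $1-\bar w$ can meet the planar specification from every strictly feasible position and time. A unicycle that knew the noise could make $p$ follow such a motion. By Corollary 3.1, the staged controller therefore meets the specification for $p$ using only the four inputs $(\pm1,\pm5)$. It needs the margin values, but not the heading, the predicate gradients or the noise bound.

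## VI. CONCLUSIONS

For bounded Lipschitz plants and smooth, uniformly transversal margins, we showed that the classical condition for enforcing a robustness specification with a known model is also sufficient without one. A single controller, driven by replayed measurements, handles conjunctions, disjunctions, input constraints and states at which the input has no effect. For control-affine plants with additive noise, elementary controllers can thus be combined from their margins alone whenever some weighting succeeds from all strictly feasible states. Under periodic sampling, the worst-case loss of deterministic model-free control on a fixed horizon is of order $Nh$.

The optimal dependence on measurement noise remains open. So does the efficient learning of enforceable specification curves, the step that Remark 2 shows cannot be left to the controller.
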